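\documentclass[leqno,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\def\b{\boldsymbol}
\def\RR{\mathbb R}
\def\eps{\varepsilon}

\title{Core Size versus Convergence Rate in\\ Nonlinear Spectral Core--Periphery Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many top-ranked nodes a core--periphery method needs in order to touch as many edges as the best core of $k$ nodes in a connected, unweighted network. For the nonlinear spectral method of Tudisco and Higham, with fixed parameters $1<\alpha<p$, we prove that the worst-case answer is $(2^{p/\alpha-1}+o(1))\,k^{1/\theta}$, where $\theta=(\alpha-1)/(p-1)$ is the convergence ratio of the method. This trade-off cannot be improved by a change of kernel. Every smooth, increasing, one-homogeneous kernel that has a unique positive eigenvector and local convergence ratio at most $\theta$ on all such networks needs $(1-o(1))\,k^{1/\theta}$ nodes in the worst case. We also study the maximum likelihood ranking that the method relaxes. When $k$ nodes touch every edge, this ranking needs $(\frac12+o(1))\,k\ln k$ nodes in the worst case. This closes, with the sharp constant, a gap left by Zhang and Cao for minimum sum vertex cover. When the core may miss some edges, the maximum likelihood ranking admits no bound in terms of $k$, even on trees.
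\end{abstract}

\section{Motivation}\label{sec:mot}
A network has core--periphery structure when a small set of nodes takes part in most of the connections. The size of this set is rarely known in advance, so many detection algorithms return a ranking and leave the user to cut it. Such an algorithm should have two properties:
\begin{itemize}
\item \emph{speed}, meaning that its iteration converges at a rate independent of the network, and
\item \emph{economy}, meaning that whenever a good small core exists, a short initial segment of the ranking is equally good.
\end{itemize}

Tudisco and Higham \cite{TH19} posed the ranking task as a maximum likelihood problem and relaxed it to a nonlinear eigenvalue problem with parameters $1<\alpha<p$. Their analysis of the resulting nonlinear spectral method (NSM) concerns speed. It is governed by the ratio $\theta=(\alpha-1)/(p-1)$, which can be made arbitrarily small by raising $p$. Their evidence for economy is experimental. The reordered adjacency matrices have a large empty corner, bounded by an ``anti-diagonal contour'' that they leave unexplained.

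We show that the same number $\theta$ controls both properties, and that they are in conflict. Let $r(k)$ be the number of top-ranked nodes needed to touch as many edges as the best set of $k$ nodes. For connected, unweighted networks we obtain the following results.
\begin{itemize}
\item For NSM, the worst case of $r(k)$ is asymptotic to $2^{p/\alpha-1}k^{1/\theta}$ (Theorem~\ref{thm:sharp}).
\item No smooth, increasing, one-homogeneous kernel with a unique positive eigenvector achieves a smaller exponent at the same worst-case local convergence ratio. For other degrees of homogeneity the same holds at equal condition number (Theorem~\ref{thm:barrier}).
\item For the exact maximum likelihood ranking, the worst case of $r(k)$ is asymptotic to $\frac12k\ln k$ among networks in which $k$ nodes touch every edge (Theorem~\ref{thm:ml}). Without that restriction, $r(2)$ is already unbounded (Proposition~\ref{prop:tree}).
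\end{itemize}

Section~\ref{sec:bg} gives the definitions and describes related work. Section~\ref{sec:ml} deals with the discrete problem. Section~\ref{sec:nsm} deals with its spectral relaxations, and gives a mechanism for the contour along the way. We end with a discussion in section~\ref{sec:disc}.

\section{Background}\label{sec:bg}
\subsection{Notation}
Throughout, a network is a simple, undirected, unweighted and connected graph $G=(V,E)$ with $n\ge2$ nodes and adjacency matrix $A=(a_{ij})$. Vectors are written in bold, and their powers are taken entry-wise. We write $y_+=\max\{y,0\}$.

For $S\subseteq V$, let $u(S)$ be the number of edges with no endpoint in $S$. These are the periphery--periphery edges when $S$ is declared to be the core. Minimizing $u$ over sets of a given size is the discrete model of Borgatti and Everett \cite{BE00}. A set with $u(S)=0$ is a \emph{vertex cover}, and $\tau$ denotes the least size of one.

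A \emph{ranking} lists the nodes from the most core to the most peripheral. We write $T_m$ for the set of its first $m$ nodes, with $T_m=V$ for $m\ge n$. Its \emph{core size function} is
\[
r(k)=\min\Big\{m:\ u(T_m)\le\min_{|C|\le k}u(C)\Big\},\qquad k\ge1 .
\]
For $k\ge\tau$ we have $r(k)=r(\tau)$, and $n-r(\tau)$ is the order of the largest trailing zero block of the reordered adjacency matrix. It is also the length of the initial zero stretch of the core--periphery profile used in \cite{DDP13,TH19}. All our bounds, upper and lower, hold however ties are broken.

\subsection{Core--periphery Rankings}\label{sub:rankings}
The \emph{logistic core--periphery detection problem} asks for a permutation $\b\pi$ that maximizes $\sum_{i,j}a_{ij}\max\{\pi_i,\pi_j\}$. By \cite[Theorem 3.1]{TH19}, its solutions are the maximum likelihood reorderings under a logistic random graph model. If the $m$th node of a ranking is given the value $n+1-m$, then the objective equals $2(n+1)|E|-2\,\mathrm{cost}$, where
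\begin{equation}\label{eq:cost}
\mathrm{cost}=\sum_{e\in E}(\text{position of the first endpoint of }e)=\sum_{m\ge0}u(T_m).
\end{equation}
We call any minimizer of \eqref{eq:cost} a \emph{maximum likelihood ranking}.

The spectral approach maximizes a quality function $\sum_{ij\in E}\kappa(x_i,x_j)$, of the type introduced by Rombach et al.\ \cite{RPFM14}, over nonnegative vectors with $\|\b x\|_p=1$. Suppose that the kernel $\kappa$ is symmetric, $C^2$ on $(0,\infty)^2$ and positively homogeneous of degree $d$, that $\phi=\partial_1\kappa$ is positive, and that $p>\max\{1,d\}$. Up to scaling, the positive critical points are the solutions of
\begin{equation}\label{eq:eig}
x_i^{p-1}=F(\b x)_i:=\sum_j a_{ij}\,\phi(x_i,x_j),\qquad i=1,\dots,n .
\end{equation}
We call $(\kappa,p)$ \emph{admissible} if, in addition, \eqref{eq:eig} has exactly one positive solution on every network. The nodes are then ranked by decreasing $x_i$, and $R(k)$ denotes the supremum of $r(k)$ over all networks and tie-breakings.

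The associated power method applies $P(\b x)=F(\b x)^{1/(p-1)}$ and then normalizes. Let $J$ be the Jacobian of $P$ at the solution of \eqref{eq:eig}. It is a positive diagonal matrix times a symmetric matrix, so its eigenvalues are real. Homogeneity gives $J\b x=\frac{d-1}{p-1}\b x$, and normalization removes this mode. The other $n-1$ eigenvalues, which we call \emph{nontrivial}, are those of the linearized iteration on the sphere. We denote the extreme ones by $\lambda_{\min}$ and $\lambda_{\max}$. The \emph{local convergence ratio} is $\max\{|\lambda_{\min}|,|\lambda_{\max}|\}$. Multiplying $\kappa$ by a positive constant changes neither the ranking nor $J$.

NSM is the case $\kappa(x,y)=\mu_\alpha(x,y)=(x^\alpha+y^\alpha)^{1/\alpha}$ with $1<\alpha<p$.

\subsection{Related Covering Problems}
Minimizing \eqref{eq:cost} is the minimum sum vertex cover problem studied by Feige, Lov\'asz and Tetali \cite{FLT04}. For its optimal solutions, Liu et al.\ \cite{LCGW25} showed that $r(\tau)=O(\tau^{3/2})$. The work closest to section~\ref{sec:ml} is that of Zhang and Cao \cite{ZC26}. They proved that $r(\tau)\le2\tau\log_2\tau$ for $\tau\ge2$, and gave graphs with $r(\tau)=\Omega(\tau\log\tau/\log\log\tau)$. These are the best bounds that we know of; see also \cite{BDMOS26}. Theorem~\ref{thm:ml} improves both.

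Keeping $r(k)/k$ small for all $k$ is a form of the incremental partial vertex cover problem, for which combinatorial algorithms achieve a constant ratio \cite{Dai10,LNRW10}. Our lower bounds are therefore statements about spectral and likelihood-based rankings, not about all algorithms. The recovery of planted covers was studied by Benson and Kleinberg \cite{BK18}, and a hypergraph version of NSM was tested on that task in \cite{TH23}. We are not aware of earlier bounds on $r(k)$ for NSM.

\section{Core Size for the Logistic Detection Problem}\label{sec:ml}
Write $u_m=u(T_m)$, and call $u_{m-1}-u_m$ the \emph{gain} of the $m$th node. In a maximum likelihood ranking the gains are nonincreasing \cite{FLT04,ZC26}. Indeed, if the $(m+1)$th gain exceeded the $m$th, then exchanging the two nodes would lower $u_m$ and leave the other terms of \eqref{eq:cost} unchanged.

\subsection{Networks with a Small Vertex Cover}
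We start with the upper bound. As in \cite{ZC26}, we pass to the first node outside a minimum cover and then establish geometric decay. The improvement comes from tracking the remaining cost in place of the remaining number of edges.

\begin{lemma}\label{lem:mlupper}
Every maximum likelihood ranking satisfies $r(\tau)\le2\tau+\lceil\frac12(\tau+1)\ln\tau\rceil$.
\end{lemma}
\begin{proof}
Let $C$ be a vertex cover of size $\tau$, and put $S_m=\sum_{j\ge m}u_j$. If $T_m$ were followed by $C\setminus T_m$ in uniformly random order, each remaining edge would wait at most $(\tau+1)/2$ steps in expectation. Optimality therefore gives
\begin{equation}\label{eq:decay}
S_m\le\frac{\tau+1}2\,u_m,\qquad\text{and hence}\qquad S_{m+1}=S_m-u_m\le e^{-2/(\tau+1)}S_m .
\end{equation}
Let $m_0\le\tau$ be the length of the longest initial segment contained in $C$. The next node has degree at most $\tau$, so all gains after position $m_0$ are at most $\tau$. Thus $S_{m_0}\ge\sum_{j\ge0}(u_{m_0}-j\tau)_+\ge u_{m_0}^2/(2\tau)$. With \eqref{eq:decay}, this yields $u_{m_0}\le\tau(\tau+1)$ and $S_{m_0}\le\tau(\tau+1)^2/2$.

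It follows that $S_{m_1}\le(\tau+1)^2/2$ for $m_1=m_0+\lceil\frac12(\tau+1)\ln\tau\rceil$. Since gains are nonincreasing, $u_m$ decreases strictly until it vanishes. If this takes $L$ further steps, then $L(L+1)/2\le S_{m_1}$, and so $L\le\tau$.
\end{proof}

For the lower bound we use a bipartite graph with graded degrees. This idea goes back to Johnson's example for the greedy algorithm \cite{J74} and is also used in \cite{ZC26}. Here the degrees decay at a rate just above the one in \eqref{eq:decay}, and the neighbourhoods are random.

Fix $c>2$. For large $k$, put $q=e^{-c/k}$ and
\[
N=\Big\lfloor\frac kc(\ln k-2\ln\ln k)\Big\rfloor,\qquad
\ell_0=\Big\lfloor\frac kc(\ln k-3\ln\ln k)\Big\rfloor .
\]
Let $W=\{1,\dots,N\}$, and define
\[
d_v=\lceil kq^{v-1}\rceil\quad(v\in W),\qquad D(\ell)=\sum_{v>\ell}d_v,\qquad B(\ell)=\frac{k^2q^\ell}{c}.
\]
We have $kq^{v-1}\ge(\ln k)^2$ on $W$, while $q^{N-\ell_0}\to0$ and $k(1-q)\to c$ as $k\to\infty$. Summing a geometric series shows that, uniformly in $\ell$,
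\begin{equation}\label{eq:DB}
D(\ell)=(1+o(1))B(\ell)\quad(0\le\ell\le\ell_0),\qquad D(\ell)\le(1+o(1))B(\ell)\quad(\ell>\ell_0).
\end{equation}
Note also that $B(\ell)\ge k(\ln k)^3/c$ for $\ell\le\ell_0$.

\begin{lemma}\label{lem:random}
Fix $\Lambda>1$. For all large $k$ there is a connected bipartite graph with sides $C$ and $W$, where $|C|=k$ and each $v\in W$ has degree $d_v$, such that
\begin{equation}\label{eq:quasi}
u(S\cup X)\ge D(\ell)-\Lambda\,\frac{|S|}{k}\,B(\ell)
\end{equation}
for all $S\subseteq C$ and all $X\subseteq W$ with $|X|=\ell\le\ell_0$.
\end{lemma}
\begin{proof}
Choose $0<\eps<1/6$ with $e^{4\eps}\le\Lambda$, and put $\delta=\eps^2$. Join each $v\in W$ to a uniformly random $d_v$-subset of $C$, independently. The graph is connected because $d_1=k$. Given $S\subseteq C$, let $f=|S|/k$, let $z_v$ be the number of neighbours of $v$ in $S$, and let $w_v=(z_v-(f+\delta)d_v)_+$. We claim that, with probability tending to one,
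\begin{equation}\label{eq:events}
\sum_{v\in W}w_v\le\frac{|S|\ln k}{\delta}\quad\text{and}\quad
\sum_{v>\ell}z_v\le(1+\delta)fD(\ell)\qquad\text{for all }S\subseteq C,\ 0\le\ell\le\ell_0 .
\end{equation}

Hoeffding's inequality for sampling without replacement \cite{H63} gives $\mathbb P(z_v\ge fd_v+y)\le e^{-2y^2/d_v}$ for $y\ge0$. Hence $\mathbb P(w_v>y)\le e^{-2\delta^2d_v-4\delta y}$, and integration gives $\mathbb E\,e^{2\delta w_v}\le1+e^{-2\delta^2d_v}$. Since $d_v\ge(\ln k)^2$, the product of these expectations is at most $2$ for large $k$. By Markov's inequality, the first bound in \eqref{eq:events} fails for a given nonempty $S$ with probability at most $2k^{-2|S|}$. These probabilities sum to $o(1)$.

It suffices to check the second bound for singletons $S$. Its left side is then a sum of independent indicators with mean $D(\ell)/k\ge(1-o(1))(\ln k)^3/c$. The Chernoff bound, with a union bound over $k(\ell_0+1)$ cases, proves the claim.

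Now fix a graph satisfying \eqref{eq:events}. We have $u(S\cup X)=\sum_{v\in W\setminus X}(d_v-z_v)$, and $\sum_vw_v\le o(1)fB(\ell)$ uniformly in $S$ and $\ell\le\ell_0$.

Suppose first that $f\ge\eps$. We have $d_v-z_v\ge(1-f-\delta)_+d_v-w_v$ and $\sum_{v\in W\setminus X}d_v\ge D(\ell)$. Therefore
\[
u(S\cup X)\ge(1-f-\delta)D(\ell)-\sum_vw_v\ge D(\ell)-(1+\eps+o(1))fB(\ell),
\]
which gives \eqref{eq:quasi}.

Suppose next that $f<\eps$. Put $t=d_{\ell+1}$ and $\ell'=(\ell-\lceil3\eps k/c\rceil)_+$. For $v\le\ell'$ we have $d_v\ge(e^{3\eps}-o(1))t$. As $(1-2\eps)e^{3\eps}>1$, it follows that $d_v-z_v\ge t-w_v$ for these $v$. Consequently
\[
u(S\cup X)\ge\sum_{v\in W\setminus X}\min\{d_v,t\}-\sum_{v\le\ell'}w_v-\sum_{v>\ell'}z_v .
\]
The sequence $\min\{d_v,t\}$ is nonincreasing and equals $d_v$ for $v>\ell$, so the first sum is at least $D(\ell)$. By \eqref{eq:DB} and \eqref{eq:events}, the last sum is at most $((1+\delta)e^{3\eps}+o(1))fB(\ell)$. Since $(1+\delta)e^{3\eps}<\Lambda$, we again obtain \eqref{eq:quasi}.
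\end{proof}

The main term of \eqref{eq:quasi} is exact, and the error is proportional to $|S|$. This lets us control the late part of an optimal ranking, although that part contributes a vanishing fraction of the cost.

\begin{theorem}\label{thm:ml}
The largest value of $r(k)$ over maximum likelihood rankings of networks with $\tau\le k$ is $(\frac12+o(1))\,k\ln k$ as $k\to\infty$. The lower bound is attained on bipartite networks, by every one of their maximum likelihood rankings.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:mlupper} gives the upper bound. For the lower bound, fix $c>2$ and choose $\Lambda>1$ such that $\eta=1-\Lambda(\frac12+\frac1c)>0$. Take the graph of Lemma~\ref{lem:random}, in which $C$ is a vertex cover, and any maximum likelihood ranking of it.

Let $\gamma_j$ be the number of nodes of $W$ that precede the $j$th node of $C$ in this ranking. Put $b_j=B(\gamma_j)$ if $\gamma_j\le\ell_0$, and $b_j=0$ otherwise. Then $b_1\ge\dots\ge b_k$. We charge the term $u(T_m)$ of \eqref{eq:cost} to the node in position $m+1$.

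The $(\ell+1)$th node of $W$ in the ranking is preceded by $|\{j:\gamma_j\le\ell\}|$ nodes of $C$. By \eqref{eq:quasi}, the total charge to $W$ is at least
\[
\sum_{\ell=0}^{\ell_0}\Big(D(\ell)-\frac\Lambda kB(\ell)\,|\{j:\gamma_j\le\ell\}|\Big)
\ge\sum_{\ell=0}^{\ell_0}D(\ell)-\frac{\Lambda}{k(1-q)}\sum_jb_j .
\]
By \eqref{eq:DB} and \eqref{eq:quasi}, the total charge to $C$ is at least
\[
\sum_{j=1}^k\Big(1-o(1)-\Lambda\frac{j-1}k\Big)b_j\ge\Big(1-\frac\Lambda2-o(1)\Big)\sum_jb_j,
\]
where we used Chebyshev's sum inequality. So for large $k$ the cost is at least $\sum_{\ell\le\ell_0}D(\ell)+\frac\eta2\sum_jb_j$.

The ranking that begins $1,2,\dots,N$ has cost $\sum_{\ell\ge0}D(\ell)$. By optimality and \eqref{eq:DB},
\[
\frac\eta2\sum_jb_j\le\sum_{\ell>\ell_0}D(\ell)\le kB(\ell_0).
\]
For $j=\lceil k/2\rceil$ we deduce that $b_j\le4B(\ell_0)/\eta$, and hence
\[
\gamma_j\ge\ell_1:=\ell_0-\Big\lceil\frac kc\ln\frac4\eta\Big\rceil .
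\]
Thus $T_{\ell_1}$ contains fewer than $k/2$ nodes of $C$ and at most $\ell_0$ nodes of $W$. Since $\Lambda<2$, \eqref{eq:DB} and \eqref{eq:quasi} give $u(T_{\ell_1})>0$. Therefore $r(k)>\ell_1=(1/c-o(1))\,k\ln k$. As $c>2$ was arbitrary, the result follows.
\end{proof}

\subsection{Networks with Periphery--periphery Edges}
The assumption $\tau\le k$ cannot be dropped.

\begin{proposition}\label{prop:tree}
For every $L\ge2$ there is a tree on which every maximum likelihood ranking has $r(2)\ge1+L/2$.
\end{proposition}
\begin{proof}
Take adjacent nodes $a$ and $b$. Attach $M$ paths of length two to $a$, and $L$ such paths to $b$, where $M$ is large in terms of $L$. Then $|E|=2M+2L+1$. Ranking $a$ first, then the $L$ middle nodes at $b$, and then the $M$ middle nodes at $a$, costs
\begin{equation}\label{eq:ref}
|E|+\binom{M+L+1}2+\binom{L+1}2<M^2 .
\end{equation}
If a maximum likelihood ranking did not start with $a$, all its gains would be at most $L+1$. Nodes other than $a$ and $b$ have gain at most $2$, so we would have $u_m\ge2M-1-2m$ and a cost of at least $M^2$. Hence $a$ comes first.

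If $b$ had positive gain, then at least $M+L+1$ nodes after $a$ would have positive gain, namely $b$ and one end of each pendant edge. The cost would be at least $|E|+\binom{M+L+2}2$, which exceeds the left side of \eqref{eq:ref} for $M\ge L^2$. So $b$ has gain zero, and $T_m$ touches at most $M+1+2(m-1)$ edges. The set $\{a,b\}$ touches $M+1+L$ edges, and the claim follows.
\end{proof}

\section{Core Size for Nonlinear Spectral Methods}\label{sec:nsm}
\subsection{The Contour and an Upper Bound}\label{sub:upper}
In this subsection we consider NSM, and write
\[
\beta=1-\frac1\alpha,\qquad\theta=\frac{\alpha-1}{p-1}.
\]
Equation \eqref{eq:eig} becomes
\begin{equation}\label{eq:nsm}
x_i^{p-\alpha}=\sum_ja_{ij}\,(x_i^\alpha+x_j^\alpha)^{-\beta}.
\end{equation}
Existence, uniqueness and the ratio $\theta$ come from \cite{TH19}. We include a short proof of the precise statement that we need.

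\begin{lemma}\label{lem:spec}
For $1<\alpha<p$ the pair $(\mu_\alpha,p)$ is admissible, and the positive solution of \eqref{eq:nsm} is proportional to the maximizer of the quality function. The eigenvalues of $J$ lie in $[0,\theta]$, and $\lambda_{\max}=\theta$ on bipartite networks.
\end{lemma}
\begin{proof}
With $\b y=\b x^\alpha$, equation \eqref{eq:nsm} says that $\b y$ is a critical point of
\[
\sum_{ij\in E}(y_i+y_j)^{1/\alpha}-\frac1p\sum_iy_i^{p/\alpha}.
\]
This function is strictly concave on $\RR^n_+$ and tends to $-\infty$ at infinity. Its one-sided derivative in $y_i$ at $y_i=0$ is positive, possibly infinite. So its unique maximizer is positive, and is the only positive critical point. Maximizing first along rays shows that $\b x/\|\b x\|_p$ maximizes the quality function.

Put $c_{ij}=\mu_\alpha(x_i,x_j)$ and $t_{ij}=x_i^\alpha/(x_i^\alpha+x_j^\alpha)$. Then $t_{ij}+t_{ji}=1$, $\phi(x_i,x_j)=t_{ij}^\beta$ and $x_i^p=\sum_ja_{ij}c_{ij}t_{ij}$. Differentiating $\ln P$ with respect to $\ln\b x$ shows that $J$ is similar to the map
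\[
\b v\mapsto\Big(\theta\,x_i^{-p}\sum_ja_{ij}c_{ij}t_{ij}t_{ji}(v_i-v_j)\Big)_i .
\]
This map is self-adjoint for the weights $x_i^p$, with Rayleigh quotient
\[
\theta\,\frac{\sum_{ij\in E}c_{ij}\,t_{ij}t_{ji}(v_i-v_j)^2}{\sum_{ij\in E}c_{ij}\,(t_{ij}v_i^2+t_{ji}v_j^2)} .
\]
The denominator exceeds the numerator by $\sum_{ij\in E}c_{ij}(t_{ij}v_i+t_{ji}v_j)^2\ge0$. On a bipartite network this difference vanishes for $v_i=\pm x_i^{-\alpha}$, with the sign given by the side.
\end{proof}

Every term on the right of \eqref{eq:nsm} is positive. Keeping just one of them gives the following.

\begin{proposition}\label{prop:contour}
Every edge $ij$ satisfies $x_i^{p-\alpha}(x_i^\alpha+x_j^\alpha)^\beta\ge1$, with equality if and only if $i$ has degree one.
\end{proposition}

The expression on the left is strictly increasing in both scores, so its level set at $1$ is a decreasing curve. In the reordered adjacency matrix there are no nonzeros on the peripheral side of this curve, and every pendant edge lies exactly on it. A network with many pendant edges, attached to nodes of varied scores, must therefore show a sharp anti-diagonal contour of the kind reported in \cite{TH19}.

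To bound the core size, we read the terms of \eqref{eq:nsm} as edge weights. The charging argument below is in the spirit of primal--dual analyses of partial vertex cover \cite{GKS04}. The difference is that the total weight at a node is not capped, and has to be controlled through its score.

\begin{lemma}\label{lem:charge}
Let $T=T_m$, $m\ge1$, be an initial segment of the NSM ranking, and suppose that $u(T)>u(C)$. For $j\in C\cap T$ let $\delta_j$ be the number of neighbours of $j$ in $T\setminus C$, and for $j\in C\setminus T$ let $\delta_j=1$. Then
\[
m<|C|+\sum_{j\in C}(2^\beta\delta_j)^{1-\theta}.
\]
\end{lemma}
\begin{proof}
Let $t=\min_{i\in T}x_i$, and give the edge $ij$ the weight $\omega_{ij}=t^{\alpha-p}(x_i^\alpha+x_j^\alpha)^{-\beta}$. By \eqref{eq:nsm}, the total weight at node $i$ is $(x_i/t)^{p-\alpha}$. This is at least $1$ on $T$ and at most $1$ outside $T$.

Put $\omega_0=2^{-\beta}t^{1-p}$. An edge with both ends in $T$ has weight at most $\omega_0$, and an edge with neither end in $T$ has weight at least $\omega_0$. There is an edge of the second kind because $u(T)>0$, so $\omega_0\le1$. Moreover, an edge $ij$ with $j\in T$ satisfies
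\begin{equation}\label{eq:omega}
\omega_{ij}\le2^\beta\omega_0\,(x_j/t)^{1-\alpha}\le2\omega_0 .
\end{equation}

Let $I=T\setminus C$. Let $E_+$ consist of the edges that meet $T$ but not $C$, and $E_-$ of those that meet $C$ but not $T$. By assumption, $|E_+|<|E_-|$. For $j\in C$, let $U_j$ be the total weight of the edges between $j$ and $I$.

We sum the total weights at the nodes of $I$. An edge of $E_+$ contributes at most $2\omega_0$, whether it is counted once or twice. Every other contributing edge joins $I$ to $C$. Hence
\[
|I|\le2\omega_0|E_+|+\sum_{j\in C}U_j<2\sum_{e\in E_-}\omega_e+\sum_{j\in C}U_j\le2|C\setminus T|+\sum_{j\in C\cap T}U_j .
\]
For the last step, note that $E_-$ and the set of edges between $I$ and $C\setminus T$ are disjoint. All these edges meet $C\setminus T$, so their total weight is at most $|C\setminus T|$.

For $j\in C\cap T$ we have two bounds, the second coming from \eqref{eq:omega} and $\omega_0\le1$:
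\[
U_j\le(x_j/t)^{p-\alpha},\qquad U_j\le2^\beta\delta_j\,(x_j/t)^{1-\alpha}.
\]
Since $\theta(p-\alpha)=(1-\theta)(\alpha-1)$, their geometric mean with weights $\theta$ and $1-\theta$ gives $U_j\le(2^\beta\delta_j)^{1-\theta}$. The claim now follows from $m=|I|+|C\cap T|$.
\end{proof}

\begin{corollary}\label{cor:upper}
Fix $1<\alpha<p$. For the NSM ranking the following statements hold.
\begin{enumerate}
\item $R(k)\le(2^{p/\alpha-1}+o(1))\,k^{1/\theta}$ as $k\to\infty$.
\item If the maximum degree is $\Delta$, then $r(k)\le\lceil(1+(2\Delta)^{1-\theta})\,k\rceil$ for all $k$.
\item If every node set $S$ spans at most $\nu|S|$ edges, where $\nu\ge1$, then $r(k)\le\lceil2^{1/\theta}(4\nu)^{1/\theta-1}k\rceil$ for all $k$.
\end{enumerate}
\end{corollary}
\begin{proof}
Suppose that $m\ge k$ and $u(T_m)>u(C)$ for some $C$ with $|C|\le k$. Using $\delta_j\le m$ in Lemma~\ref{lem:charge} gives $m<k+k(2^\beta m)^{1-\theta}$. For fixed $\eps>0$ and large $k$, this fails whenever $m\ge(1+\eps)2^{\beta(1-\theta)/\theta}k^{1/\theta}$. As $\beta(1-\theta)/\theta=p/\alpha-1$, the first statement follows.

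The second statement follows from $\delta_j\le\Delta$. For the third, we have $\sum_j\delta_j\le\nu m+k\le2\nu m$. H\"older's inequality then gives
\[
m<k+k^\theta(4\nu m)^{1-\theta}\le2k^\theta(4\nu m)^{1-\theta},
\]
so that $m<2^{1/\theta}(4\nu)^{1/\theta-1}k$.
\end{proof}

\subsection{A Lower Bound for General Kernels}
Now let $(\kappa,p)$ be any admissible pair, and let $\theta\in(0,1)$ be arbitrary. We consider two alternative hypotheses:
\begin{itemize}
\item[(H1)] $d=1$, and $\lambda_{\max}\le\theta$ on every network;
\item[(H2)] $\lambda_{\max}<1$ and $\dfrac{1-\lambda_{\min}}{1-\lambda_{\max}}\le\dfrac1{1-\theta}$ on every network.
\end{itemize}
The first holds for every one-homogeneous kernel whose local convergence ratio is always at most $\theta$. The second bounds the condition number of the linearized problem, and allows any degree $d$.

We scale $\kappa$ so that $\phi(1,1)=1$, and put $\xi_i=(p-d)\ln x_i$. By homogeneity, \eqref{eq:eig} is equivalent to
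\begin{equation}\label{eq:log}
e^{\xi_i}=\sum_ja_{ij}\,s(\xi_i-\xi_j),\qquad\text{where}\quad s(z)=\phi\big(1,e^{-z/(p-d)}\big).
\end{equation}
The vectors $\b\xi$ and $\b x$ give the same ranking. We define
\[
\sigma(z)=\ln s(z),\qquad g(z)=z-\sigma(z),\qquad\psi(z)=z-\sigma(z)+\sigma(-z).
\]
These functions are $C^1$ and vanish at zero. Testing either hypothesis on complete bipartite graphs constrains them on the whole real line.

\begin{lemma}\label{lem:ode}
Under {\rm(H1)} or {\rm(H2)}, for all $z\in\RR$,
\begin{equation}\label{eq:ode}
g'(z)\ge\frac{1-\theta}2\qquad\text{and}\qquad\psi'(z)\ge(1-\theta)\,g'(z).
\end{equation}
\end{lemma}
\begin{proof}
We have $(p-1)(\ln x_i-\ln P(\b x)_i)=\xi_i-\ln\sum_ja_{ij}s(\xi_i-\xi_j)$. Let $Q$ be the Jacobian of the right side with respect to $\b\xi$, evaluated at the solution. Then $I-J$ is similar to $\frac{p-d}{p-1}Q$, and the trivial mode corresponds to the constant vector.

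Suppose first that $e^{\psi(z)}$ is rational, and write it as $N/h$ with integers $h,N\ge2$. On the complete bipartite graph with sides of sizes $h$ and $N$, assign the value $\ln N+\sigma(z)$ to the first side and $\ln h+\sigma(-z)$ to the second. These values differ by $z$, so they solve \eqref{eq:log}.

A vector that is supported on one side and sums to zero is an eigenvector of $Q$. Its eigenvalue is $g'(z)$ for the first side and $g'(-z)$ for the second. On vectors that are constant on each side, $Q$ acts as
\[
\begin{pmatrix}1-\sigma'(z)&\sigma'(z)\\ \sigma'(-z)&1-\sigma'(-z)\end{pmatrix},
\]
which has the trivial eigenvalue $1$ and the eigenvalue $\psi'(z)$. So the nontrivial eigenvalues of $Q$ are $g'(z)$, $g'(-z)$ and $\psi'(z)$, and they satisfy
\[
g'(z)+g'(-z)=1+\psi'(z).
\]
Under (H1), all three are at least $1-\theta$, and so $g'(z)\le\psi'(z)+\theta\le\psi'(z)/(1-\theta)$. Under (H2), all three are positive and the ratio of any two is at least $1-\theta$. The identity then shows that one of them exceeds $1/2$. In both cases \eqref{eq:ode} holds at $z$.

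Let $Z$ be the set on which \eqref{eq:ode} holds. It is closed, and contains $0$ because $\psi(0)=0$. Near any point of $Z$ the function $\psi$ is strictly increasing, so the points at which $e^\psi$ is rational are dense in a neighbourhood of that point. Hence $Z$ is also open, and $Z=\RR$.
\end{proof}

We now construct the extremal networks. Let $h\ge4$, and let $b\ge2$ be an even divisor of $h$. The network $G(h,b,N)$ has three classes of nodes, $H$, $Y$ and $W$, of sizes $h$, $b$ and $N$. Its edges are as follows:
\begin{itemize}
\item every node of $W$ is joined to every node of $H$;
\item $H$ is split into $b$ groups of equal size, and each node of $Y$ is joined to all nodes of its own group;
\item the nodes of $Y$ are paired by a perfect matching.
\end{itemize}
This network is connected and has $\tau\le h+b/2$. If $H\cup W$ is ranked above $Y$, then no matching edge is touched by the first $h+N$ nodes, so $r(\tau)>N$.

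\begin{lemma}\label{lem:graph}
Assume \eqref{eq:ode}. Let $z^*$ be the least $z>0$ with $h\,s(-z)=b/(b-1)$, and put $N^*=he^{\psi(z^*)}-1$. If there is no such $z$, put $z^*=N^*=\infty$. Then for every integer $N$ with $h\le N<N^*$, all nodes of $H\cup W$ have strictly larger scores in $G(h,b,N)$ than all nodes of $Y$.
\end{lemma}
\begin{proof}
By uniqueness, it suffices to exhibit a solution of \eqref{eq:log} with this property. A vector that is constant on each class is a solution precisely when
\begin{align}
e^{\xi_W}&=h\,s(\xi_W-\xi_H),\label{eq:W}\\
e^{\xi_Y}&=1+(h/b)\,s(\xi_Y-\xi_H),\label{eq:Y}\\
e^{\xi_H}&=N\,s(\xi_H-\xi_W)+s(\xi_H-\xi_Y).\label{eq:H}
\end{align}
We treat $z=\xi_H-\xi_W\ge0$ as a parameter and solve for $N$. Equation \eqref{eq:W} gives $e^{\xi_W}=h\,s(-z)=he^{\psi(z)-g(z)}$, and then $\xi_H=\xi_W+z$. Equation \eqref{eq:Y} can be written as
\[
1=e^{-\xi_Y}+(h/b)\,e^{-\xi_H}e^{-g(\xi_Y-\xi_H)}.
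\]
By \eqref{eq:ode}, the right side decreases strictly from $\infty$ to $0$ as $\xi_Y$ runs over $\RR$. So there is a unique solution $\xi_Y$, which is positive and depends continuously on $z$.

At $\xi_Y=\xi_W$ the right side equals $e^{-\xi_W}+1/b$. Hence $\xi_W-\xi_Y$ has the sign of $h\,s(-z)-b/(b-1)$. It follows that $0<\xi_Y<\xi_W\le\xi_H$ for $0\le z<z^*$, and that $\xi_Y=\xi_W$ at $z^*$ if $z^*$ is finite.

Finally, \eqref{eq:H} holds when $N$ equals the continuous function
\[
N(z)=he^{\psi(z)}-\frac{s(\xi_H-\xi_Y)}{s(\xi_H-\xi_W)} .
\]
Clearly $N(0)<h$. If $z^*$ is finite, then $N(z^*)=N^*$. Otherwise $0<\xi_Y<\xi_W$ for all $z\ge0$, and since $\sigma'<1$ the quotient is at most $e^{\xi_W-\xi_Y}\le e^{\xi_W}$. Then $N(z)\ge he^{\psi(z)}(1-e^{-g(z)})$, which tends to infinity by \eqref{eq:ode}. In either case, every $N\in[h,N^*)$ equals $N(z)$ for some $z\in(0,z^*)$.
\end{proof}

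We can now prove the two main results of this section.

\begin{theorem}\label{thm:barrier}
Let $(\kappa,p)$ be admissible and satisfy {\rm(H1)} or {\rm(H2)} for some $\theta\in(0,1)$. Then
\[
R(k)\ge(1-o(1))\,k^{1/\theta}\qquad\text{as }k\to\infty,
\]
even when the supremum is restricted to networks with $\tau\le k$.
\end{theorem}
\begin{proof}
Let $b=2\lfloor\sqrt k\rfloor$, and let $h$ be the largest multiple of $b$ with $h+b/2\le k$. Then $b\to\infty$ and $h/k\to1$. If $z^*=\infty$, Lemma~\ref{lem:graph} gives $R(k)=\infty$. Otherwise, the definition of $z^*$ and integration of \eqref{eq:ode} give
\[
\ln\big(h(1-1/b)\big)=-\sigma(-z^*)=g(z^*)-\psi(z^*)\le\frac\theta{1-\theta}\,\psi(z^*).
\]
Therefore $N^*+1\ge h\,(h(1-1/b))^{1/\theta-1}=(1-o(1))\,k^{1/\theta}$. For large $k$ we may apply Lemma~\ref{lem:graph} with $N=\lceil N^*\rceil-1$. This gives a network with $\tau\le k$ and $r(k)\ge N^*$.
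\end{proof}

\begin{theorem}\label{thm:sharp}
Fix $1<\alpha<p$. For NSM,
\[
R(k)=\big(2^{p/\alpha-1}+o(1)\big)\,k^{(p-1)/(\alpha-1)}\qquad\text{as }k\to\infty .
\]
The same holds when the supremum is restricted to networks with $\tau\le k$.
\end{theorem}
\begin{proof}
The upper bound is in Corollary~\ref{cor:upper}. By Lemma~\ref{lem:spec}, (H1) holds with $\theta=(\alpha-1)/(p-1)$. So it suffices to evaluate $N^*$ in the preceding proof. For NSM,
\[
s(z)=\Big(\frac2{1+e^{-\alpha z/(p-1)}}\Big)^\beta,\qquad s(-z)=e^{-\theta z}s(z),\qquad\psi(z)=(1-\theta)z .
\]
Thus $z^*$ is finite and $e^{\theta z^*}=h(1-1/b)\,s(z^*)$. As $s(z^*)\ge1$, we have $z^*\to\infty$, and so $s(z^*)\to2^\beta$. Hence
\[
N^*+1=he^{(1-\theta)z^*}=(1+o(1))\,k\,(2^\beta k)^{(1-\theta)/\theta}=\big(2^{p/\alpha-1}+o(1)\big)\,k^{1/\theta}.\qedhere
\]
\end{proof}

By Lemma~\ref{lem:spec}, NSM satisfies both (H1) and (H2) with $\theta=(\alpha-1)/(p-1)$. It therefore has the smallest possible exponent in each class. The constant $1$ in Theorem~\ref{thm:barrier} is also best possible. To see this, fix $\theta$, put $p=1+(\alpha-1)/\theta$ and let $\alpha$ decrease to $1$, so that $2^{p/\alpha-1}\to1$.

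Changing the degree of homogeneity does not restore a linear bound. If an admissible pair of any degree has local convergence ratio at most $\rho\in(0,1)$ on every network, then (H2) holds with $\theta=2\rho/(1+\rho)$. Hence $R(k)\ge(1-o(1))\,k^{(1+\rho)/(2\rho)}$, and this exponent exceeds one.

\section{Discussion}\label{sec:disc}
Raising $p$ speeds up NSM, and we have determined what this costs in core size. The choice $\alpha=10$, $p=20$ of \cite{TH19} has ratio $9/19$ and $R(k)\sim2k^{19/9}$. The choice $\alpha=10$, $p=11$, used for hypergraphs in \cite{TH23}, has ratio $9/10$ and gives $R(k)\sim2^{1/10}k^{10/9}$ on graphs. When the maximum degree $\Delta$ is known, Corollary~\ref{cor:upper} supplies a rule for choosing parameters: if $1-\theta\le\ln(1+\eps)/\ln(2\Delta)$, then $r(k)\le\lceil(2+\eps)k\rceil$ for every $k$. No fixed admissible pair can combine a linear bound on $R(k)$ with a local convergence ratio bounded away from one.

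Solving the discrete problem exactly does not give a linear bound either. It leaves a factor $\frac12\ln k$ when the core touches every edge. For general cores the relaxation can be much better than the problem that it relaxes. On trees, NSM has $r(k)=O(k)$ for fixed parameters, whereas the maximum likelihood ranking has no bound in terms of $k$.

These are worst-case results for unweighted networks, and those of section~\ref{sec:nsm} concern the ranking given by the exact eigenvector. We have not run numerical experiments. Kernels that are not homogeneous lie outside Theorem~\ref{thm:barrier}, and we do not know whether they can achieve a better trade-off.

\end{document}
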